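# The Price of Indexing on the Torn-Paper Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The torn-paper channel cuts an $n$-bit codeword between consecutive bits with probability $p_n$ and shuffles the fragments. Its capacity is $e^{-\alpha}$, where $\alpha=\lim p_n\log n$, which exceeds the capacity $(1-\alpha)^+$ of evenly spaced tearing. We study decoders that work in $M$ rounds, locate each fragment individually given those located in earlier rounds, misplace a vanishing fraction of the fragments, and discard those they never locate. The code is arbitrary. For $M=1$ we determine the capacity exactly, at every $\alpha\in(0,\infty)$. For fixed $\alpha$ we prove that the gap to $e^{-\alpha}$ is $\Omega(1/M)$, which matches a recent construction. For fixed $M$ and small $\alpha$ we prove that the best rate is below $1-\alpha$. Thus, for these decoders, the advantage of random tearing turns into a disadvantage.

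## I. Introduction

Suppose that a message written on a strip of paper reaches its reader as a heap of scraps. The obvious way to read it is to pick up one scrap at a time, work out where it belongs, and put it there. Scraps that cannot be located are tried again once more of the text is known. This paper asks what rates such a procedure can support.

Shomorony and Vahid [1], [2] introduced the torn-paper channel as a model of strand breaks in DNA storage, and showed that its capacity is $e^{-\alpha}$. With evenly spaced tears the capacity is only $(1-\alpha)^+$, and it is attained by writing an index on each fragment [3]. Random tearing is therefore the better channel. However, the decoder of [1] tests all long fragments jointly against every codeword. As [1] points out, it is unclear how to index fragments whose boundaries are unknown.

Later work developed codes whose fragments can be located individually. The scheme of [2] interleaves a known pilot sequence with erasure-coded data. Liu and Raviv [4] raised its rate to
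$$
\max_{m\ge 2}\ \Big(1-\frac1m\Big)(1+m\alpha)e^{-m\alpha}, \tag{1}
$$
where one bit in $m$ is a pilot. Xu and Wang [5] and Liu and Raviv [6] then approached capacity by decoding in rounds and reusing decoded data as pilots. With $M$ rounds, the gap in [5] is $O(1/M)$.

These are achievability results. The converses for the noiseless channel in [1], [7] bound the entropy of the whole output, so they give only $e^{-\alpha}$. They leave open whether a better index, perhaps irregular, nonlinear or dependent on the data, could reach capacity in a single round.

We show that no code reaches capacity in any fixed number of rounds. For one round we find the optimal rate, which is strictly larger than (1). For $M$ rounds we show that the order $1/M$ in [5] cannot be improved. The effect is strongest when tears are rare. As $\alpha\to0$, unrestricted decoding needs redundancy about $\alpha$, one round needs redundancy of order $\alpha^{2/3}$, and it takes $\Theta(\log\log(1/\alpha))$ rounds to return to order $\alpha$.

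## II. Problem Setting

A uniform message $W\in\{1,\dots,2^{nR}\}$ is encoded as $X\in\{0,1\}^n$. *Bond* $i$ joins positions $i$ and $i+1$. It is torn if $T_i=1$, where $T=(T_1,\dots,T_{n-1})$ is i.i.d. Bernoulli$(p)$ and independent of $W$. We write $L=\log n$ and $p=p_n$, and assume that $pL\to\alpha\in(0,\infty)$.

The tears divide $[n]$ into $K$ intervals, called *fragments*, and $E[K]\le 1+np$. The channel outputs the multiset of strings $X_F$, one for each fragment $F$.

**Definition 1.** An *$M$-round decoder* starts from an empty history $\mathcal H_0$. In round $r=1,\dots,M$ it evaluates a function
$$
\phi_r(X_F,\mathcal H_{r-1})\in[n]\cup\{\bot\}
$$
on each fragment that is not yet placed. A value other than $\bot$ *places* the fragment at that starting position. The history $\mathcal H_r$ consists of $\mathcal H_{r-1}$ followed by the multiset of strings placed in round $r$. The estimate $\hat W$ is a function of $\mathcal H_M$.

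A fragment is *misplaced* if it is placed away from its true start. A rate is *achievable in $M$ rounds* if some sequence of codes and $M$-round decoders has $\Pr(\hat W\ne W)\to0$ and misplaces $o(n/L)$ fragments in expectation. The supremum of these rates is $C_M(\alpha)$. A limit on misplacements is needed, since otherwise the decoder could place everything arbitrarily and then decode jointly.

Neither the code nor the complexity of any function is restricted. The decoders of [2], [4] use one round, and those of [5], [6] use finitely many. The definition excludes decoders that examine several unplaced fragments together, such as those of [1], [8], and our bounds make no claim about them.

**Notation:** Logarithms are in base 2, and $H_2$ is the binary entropy function. We write $(s,t]=\{s+1,\dots,t\}$. A bond is *inside* an interval if both of its positions belong to the interval. In the proofs, $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed.

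## III. Main Results

Let $f(x)=(1+\alpha x)e^{-\alpha x}$ and $g(x)=\alpha xe^{-\alpha x}$, and define
$$
\lambda(\alpha)=\max_{d\ge0}\ \frac{g(d)+\int_0^d f(x)\,dx}{1+d}. \tag{2}
$$

**Theorem 1.** *For every $\alpha\in(0,\infty)$,*
$$
C_1(\alpha)=e^{-\alpha}\lambda(\alpha)=e^{-\alpha}\max_{d\ge0}\ \frac{\frac2\alpha(1-e^{-\alpha d})+(\alpha-1)\,d\,e^{-\alpha d}}{1+d}.
$$

An optimal code alternates solid index blocks of about $\log n$ bits with data blocks of about $d\log n$ bits. Bar-Lev, Marcovich, Yaakobi and Yehezkeally [9] used this layout against adversarial tearing.

With $m=1+d$, the rate (1) corresponds to replacing the integral in (2) by $d\,f(d)$. Since $f$ is strictly decreasing, $C_1$ exceeds (1) for every $\alpha$. Some numerical values follow.

| $\alpha$ | rate (1) | $C_1(\alpha)$ | $(1-\alpha)^+$ | $e^{-\alpha}$ |
|---|---|---|---|---|
| 0.1 | 0.732 | 0.785 | 0.900 | 0.905 |
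| 0.5 | 0.372 | 0.437 | 0.500 | 0.607 |
| 1 | 0.203 | 0.234 | 0 | 0.368 |
| 2 | 0.046 | 0.074 | 0 | 0.135 |

One minus the ratio in (2) equals $\big(1-g(d)+\int_0^d(1-f)\big)/(1+d)$. As $\alpha\to0$, this tends to zero only if $d\to\infty$ and $\alpha d\to0$, and it is then asymptotic to $1/d+\alpha^2d^2/6$. Minimizing over $d$ gives
$$
1-C_1(\alpha)\sim(9\alpha^2/8)^{1/3}.
$$
A power-law loss persists for every fixed number of rounds.

**Theorem 2.** *For $0<\alpha\le1$ and $M\ge1$,*
$$
\tfrac1{3000}\,\alpha^{1-3^{-M}}\ \le\ 1-C_M(\alpha)\ \le\ 16\,\alpha^{1-1/(2^{M+1}-1)}.
$$

In particular, $C_M(\alpha)<1-\alpha$ whenever $\alpha<3000^{-3^M}$. The two exponents agree for $M=1$, and we do not determine the exponent for $M\ge2$. The bounds do show that the least $M$ with $1-C_M(\alpha)\le32\alpha$ is $\Theta(\log\log(1/\alpha))$ as $\alpha\to0$.

**Theorem 3.** *For every $\alpha\in(0,\infty)$ there is $c(\alpha)>0$ such that, for all $M\ge1$,*
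$$
e^{-\alpha}-C_M(\alpha)\ge c(\alpha)/M .
$$
*Moreover, for each fixed $M$, $\lim_{\alpha\to\infty}e^{\alpha}C_M(\alpha)=\kappa_M$, where $\kappa_0=0$ and $\kappa_{M}=e^{\kappa_{M-1}-1}$.*

The scheme of [5, Theorem 4.3] with $M+1$ tracks uses $M$ rounds and has gap at most $(1+\alpha)e^{-\alpha}/(M+1)$. Hence the optimal gap is $\Theta(1/M)$. When tears are frequent, one, two and three rounds attain about 37%, 53% and 63% of capacity.

We will use the representation
$$
\kappa_M=\max_{z_1\ge\dots\ge z_M\ge z_{M+1}=0}\ \sum_{r=1}^M(z_r-z_{r+1})e^{-z_r}. \tag{3}
$$
It follows by induction. Fixing $z_M=z$ and optimizing the other variables gives $e^{-z}(z+\kappa_{M-1})$, whose maximum is $e^{\kappa_{M-1}-1}$.

The converses in Section IV share one idea. A fragment can be placed only when the decoder can already predict about $\log n$ of its bits, and any further predictable bits are wasted. The predictabilities of overlapping intervals are tied together by submodularity, so they cannot all be tuned to $\log n$. Section V gives the codes, and Section VI proves the lemmas.

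## IV. Converse

Fix a sequence of codes and decoders that achieves $R$ in $M$ rounds.

### A. The yield of a fragment

For $A\subseteq[n]$ and $r\le M$, define the random variables
$$
\imath_r(A)=-\log P_{X_A|\mathcal H_{r-1}}(X_A\mid\mathcal H_{r-1}),\qquad \rho_r(A)=|A|-\imath_r(A).
$$
The function $\imath_r$ is nonnegative and nondecreasing under inclusion. We abbreviate $\imath_r((s,t])$ to $\imath_r(s,t)$, and likewise for $\rho_r$.

The *yield* of a fragment placed in round $r$ is $y(F)=\min\{|F|,\imath_r(F)\}$. A fragment that is never placed has $y(F)=0$.

**Lemma 1.** $nR\le E\sum_F y(F)+o(n)$.

Let $\eta=\sqrt L$. A fragment is *bad* if it is placed in a round $r$ with $\rho_r(F)<L-\eta$. An interval $V$ is *regular* if the following hold for all $r\le r'\le M$ and all subintervals $I$ and $J\subseteq J'$ of $V$, possibly empty:

- (a) $V$ contains no bad fragment.
- (b) $\imath_r(I)\le|I|+\eta$.
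- (c) $\imath_{r'}(I\cup J')-\imath_{r'}(J')\le\imath_r(I\cup J)-\imath_r(J)+\eta$.

A *random window* of length $m$ and step $m'$ is an interval $(jm',jm'+m]\subseteq[n]$, with $j$ chosen uniformly and independently of $(X,T)$.

**Lemma 2.** *The bad fragments have expected total length $o(n)$. A random window whose length and step are $\Theta(L)$ is regular with probability $1-o(1)$.*

Suppose that $I_1,\dots,I_k$ are disjoint subintervals of an interval $I$ in a regular window. Then, for $r\le r'$,
$$
\rho_{r'}(I)\ge\sum_{j=1}^k\rho_r(I_j)-(3k+2)\eta. \tag{4}
$$
To see this, build $I$ from left to right out of the $I_j$ and at most $k+1$ gaps. Apply (c) with $J=\emptyset$ to each piece, and (b) to each gap.

Lemma 1 has two useful consequences:
$$
1-R\ \ge\ \frac1nE\sum_F\big(|F|-y(F)\big)-o(1), \tag{5}
$$
$$
e^{-\alpha}-R\ \ge\ \frac1nE\sum_F\big(|F|-L-y(F)\big)^+-o(1). \tag{6}
$$
The first is immediate. For the second, $y(F)+(|F|-L-y(F))^+$ is always at most $|F|$, and is at most $(|F|-L)^++\eta$ unless $F$ is bad. Also,
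$$
E\sum_F(|F|-L)^+\le n(1-p)^{\lfloor L\rfloor}=ne^{-\alpha}+o(n),
$$
by counting the positions whose preceding $\lfloor L\rfloor$ bonds are intact. Lemmas 1 and 2 now give (6).

### B. One round

Let $M=1$, so that $\imath_1$ depends on $X$ alone. Fix positive integers $k$ and $N$, and put $a=\alpha/(k+3)$ and $\theta=e^{-a}$.

A *profile* is an array $h(s,t)$, indexed by integers $0\le s\le t\le N$, such that:

- $h(s,s)=0$ and $h(t-1,t)\le1$;
- $h$ is nondecreasing under inclusion of the intervals $(s,t]$;
- $h(s,t)-h(s,t-1)$ is nondecreasing in $s$ for $s\le t-1$.

Its value is
$$
\operatorname{val}(h)=\sum_{s<t}(1-\theta)^2\theta^{t-s}\,h(s,t)\,\mathbf 1\{t-s-h(s,t)\ge k\}.
$$
The following deterministic inequality is the main step.

**Lemma 3.** *Every profile satisfies $\operatorname{val}(h)\le e^{-ka}\big(\lambda(ka)+a\big)(N+k)$.*

Divide $[n]$ into *cells* of $b=\lfloor L/(k+3)\rfloor$ bits, and group these into disjoint windows of $N$ cells, leaving $O(L)$ bits over. In each window set $h_n(s,t)=\imath_1(\text{cells }s+1,\dots,t)/b$. This array is independent of $T$.

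When (b) and (c) hold, $h_n$ is bounded and satisfies the profile constraints up to $o(1)$. The function $\operatorname{val}$ is upper semicontinuous on nonnegative arrays. By compactness, the bound of Lemma 3 then holds for $h_n$ up to a uniform $o(1)$.

The fragments meeting a given cell have expected total length at most $b+2/p$. Hence those meeting the first or last cell of some window contribute at most $(2+4/a)n/N+o(n)$ to the sum in Lemma 1. Fragments within irregular windows or within the leftover bits contribute $o(n)$.

Any other placed fragment $F$ lies in a regular window. Let its complete cells be $s+1,\dots,t$, with union $I$. For large $n$,
$$
\rho_1(I)\ge\rho_1(F)-2b\ge L-\eta-2b\ge kb .
$$
By (4), $y(F)\le b\,h_n(s,t)+2b+5\eta$. The probability that some fragment has exactly these complete cells tends to $(1-\theta)^2\theta^{t-s}$. Averaging first over $T$, and using $bE[K]/n\to a$, we obtain
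$$
R\le e^{-ka}\big(\lambda(ka)+a\big)\frac{N+k}N+2a+\frac{2+4/a}{N}.
$$
Let $N\to\infty$ and then $k\to\infty$. The numerator in (2) is at most $1+2/\alpha$, so the maximum can locally be restricted to a compact set, and $\lambda$ is continuous. Thus $R\le e^{-\alpha}\lambda(\alpha)$.

### C. Rare tears

In later rounds $\imath_r$ depends on $T$, and we handle this by coupling. Given a random window, let $T'$ be obtained from $T$ by resampling a prescribed set of its bonds. Run the decoder on both $(X,T)$ and $(X,T')$, marking the second run by primes. The two runs have the same law. Definition 1 gives the following.

**Locality.** If $\mathcal H_{r-1}=\mathcal H'_{r-1}$, then $\imath_r=\imath'_r$. If in addition every fragment placed in round $r$ of either run is a fragment of both tear patterns, then $\mathcal H_r=\mathcal H'_r$.

Let $\alpha\le1$ and $B=(1-R)/\alpha$. Since $R\le e^{-\alpha}$, we have $B\ge1/2$. Define
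$$
\ell_0=1,\qquad \ell_1=\frac1{500B},\qquad \ell_{r+1}=\frac{\ell_r^3}{36}\quad(r\ge1).
$$
We look for nested intervals, at these scales, that escape one round after another.

A *node* of level $r$ is an interval of length $3\lfloor\ell_r/p\rfloor$. Its *core* is its middle third, and it is *fenced* if there is a tear inside each outer third. The root is a random window of length and step $3\lfloor1/p\rfloor$. For $1\le r\le M$, fix $k_r=\lceil\ell_{r-1}/(4\ell_r)\rceil$ disjoint children in the core of each node of level $r-1$. They fit because $\ell_{r-1}>12\ell_r$.

The root is *alive* if it is fenced. A node $Q$ of level $r\ge1$ is *open* if its parent is alive and $\rho_r(Q)\le L/2$. It is *alive* if it is open and fenced.

Let $A_r$ be the expected number of alive nodes of level $r$. Let $D_r$ be the expected number of nodes of level $r$ that have an alive parent but are not open.

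**Lemma 4.** *Up to additive terms $o(1)$, for $1\le r\le M$,*
$$
A_0\ge\tfrac13,\qquad A_r\ge\tfrac13\ell_r^2\,(k_rA_{r-1}-D_r),\qquad D_r\le17B,\qquad A_M\ell_M\le3\alpha B .
$$

We suppress the $o(1)$ terms. First, $k_1A_0\ge125B/3>34B$. Whenever $k_rA_{r-1}\ge34B$, the lemma gives $A_r\ge5B\ell_r^2$. For $r<M$ we have $k_{r+1}\ge9/\ell_r^2$, so this in turn gives $k_{r+1}A_r\ge45B$.

By induction $A_M\ge5B\ell_M^2$, and the last inequality of the lemma yields $\ell_M^3\le\alpha$. Since $\ell_M=6\,(3000B)^{-3^{M-1}}$, it follows that $B\ge\alpha^{-3^{-M}}/3000$. This is the lower bound in Theorem 2.

### D. Many rounds and frequent tears

Let $u=\lfloor L/10\rfloor$. Take a random window of length $31u$ and step $u$, and shift coordinates so that it is $(0,31u]$. A *test interval* is a subinterval of $(u,30u]$ whose length lies in $[10u,13u]$. For such an interval, whether or not it is a fragment, define
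$$
\hat y(I)=\max\{\imath_r(I):r\le M,\ \rho_r(I)\ge L-\eta\},\qquad \Delta(I)=\big(|I|-L-\hat y(I)\big)^+ .
$$
Here and below, an empty maximum is zero. For a family $\mathcal T$ of test intervals, put
$$
\Delta(\mathcal T)=\sum_{I\in\mathcal T}p^2(1-p)^{|I|}\Delta(I).
$$
Finally, let $\zeta=1-e^{-\alpha/10}$.

**Lemma 5.** *Let $\mathcal T$ and $\Gamma$ be nonrandom. If $\Delta(\mathcal T)\ge\Gamma$ whenever the window is regular, then the fragments belonging to $\mathcal T$ satisfy*
$$
E\sum_{F\in\mathcal T}\big(|F|-L-y(F)\big)^+\ge\zeta^{50}\,\Gamma-o(L).
$$

**Lemma 6.** *The following hold uniformly over regular windows.*

*(i) At least $(1/4-o(1))u^2$ test intervals have $\Delta(I)\ge u/(4M)$.*

*(ii) If $\alpha\ge32$ and $\mathcal T$ consists of the test intervals $(s,t]$ with $u\le s<2u$, then*
$$
\Delta(\mathcal T)\ge ue^{-\alpha}(1-\kappa_M-\varepsilon_\alpha)-o(L),\qquad \varepsilon_\alpha=(1+\alpha^{1/3})e^{-\alpha^{1/3}}+20M\alpha^{-1/3}.
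$$

For the family of all test intervals, part (i) allows $\Gamma=(1-o(1))\,\alpha^2e^{-1.3\alpha}u/(1600M)$. There are $(1+o(1))n/u$ windows, and a fragment is a test interval in at most 20 of them. Lemma 5 and (6) give
$$
e^{-\alpha}-R\ge\frac{\alpha^2e^{-1.3\alpha}\zeta^{50}}{32000\,M}.
$$
This proves the first claim of Theorem 3.

A fragment belongs to the family in part (ii) for at most one window. Therefore
$$
e^{-\alpha}-R\ge\zeta^{50}e^{-\alpha}(1-\kappa_M-\varepsilon_\alpha).
$$
As $\alpha\to\infty$, $\zeta\to1$ and $\varepsilon_\alpha\to0$. Hence $\limsup e^\alpha C_M(\alpha)\le\kappa_M$.

## V. Achievability via Random Coding

We use the successive decoding idea of [5], [6]. The next lemma is essentially their scheme, with arbitrary nested sets in place of residue classes. The improved rates come from the choice of sets. Let $w=\lceil L+\eta\rceil$, so that $pw\to\alpha$.

**Lemma 7.** *For each $n$, fix sets $S_1\subseteq\dots\subseteq S_{M+1}=[n]$. Let $Z_r$ count the positions of $S_{r+1}\setminus S_r$ whose fragment contains at least $w$ positions of $S_r$. Then*
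$$
C_M(\alpha)\ge\sum_{r=1}^M\nu_r,\qquad \nu_r=\liminf_{n\to\infty}E[Z_r]/n .
$$

**One round.** Let $S_1$ consist of blocks of $w$ positions separated by gaps of $\lfloor dw\rfloor$ positions. Measure length in units of $w$, and take a position at distance $x\in(0,d)$ from the block on its left.

In the limit, its fragment extends to the left and right by independent Exponential$(\alpha)$ amounts $\xi_1$ and $\xi_2$. The position is counted in $Z_1$ when $(\xi_1-x)^++(\xi_2-d+x)^+\ge1$. By memorylessness, this has conditional probability $e^{-\alpha}$ if exactly one summand is positive, and $(1+\alpha)e^{-\alpha}$ if both are. Its probability is therefore
$$
e^{-\alpha}\big[e^{-\alpha x}+e^{-\alpha(d-x)}+(\alpha-1)e^{-\alpha d}\big].
$$
Integrating over $x\in(0,d)$ and dividing by the period $1+d$ completes the proof of Theorem 1.

**Rare tears.** For $\alpha\le1$, let $\beta=\alpha^{-1/(2^{M+1}-1)}$ and $x_r=\alpha^{-1}2^{-r-1}\beta^{1-2^r}$. This sequence decreases, and
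$$
x_1=\frac1{4\alpha\beta},\qquad x_{M+1}<1,\qquad \frac{x_r^2}{x_{r+1}}=\frac{2^{-r}\beta}{\alpha}.
$$
If $x_1<1$, the upper bound in Theorem 2 is trivial. Otherwise let $m\le M$ be the last index with $x_m\ge1$. For $r\le m$ let $P_r$ be the largest power of two not exceeding $x_r$, and let $P_{m+1}=1$.

We use $m$ rounds. Let $S_r$ consist of the first $w$ positions of each period of length $P_rw$. These sets are nested. Away from the ends of the codeword, a position whose fragment contains no full block of $S_r$ has a tear within distance $2P_rw$ on each side. This has probability at most $4\alpha^2P_r^2+o(1)$. Lemma 7 gives
$$
1-C_M(\alpha)\le\frac1{P_1}+\sum_{r=1}^m\frac{4\alpha^2P_r^2}{P_{r+1}}\le8\alpha\beta+\sum_{r\ge1}8\alpha\beta\,2^{-r}=16\alpha\beta,
$$
which completes the proof of Theorem 2.

**Frequent tears.** As in [5], [6], take unions of residue classes with rational densities $0<\pi_1\le\dots\le\pi_{M+1}=1$. A position lies in a fragment of length at least $xL$ with limiting probability $f(x)$. Hence
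$$
C_M(\alpha)\ge\sum_{r=1}^M(\pi_{r+1}-\pi_r)\,f(1/\pi_r),
$$
and by continuity this also holds for real densities. Set $1/\pi_r=1+z_r/\alpha$, where the $z_r$ attain (3). Multiplied by $e^\alpha$, the right side tends to $\kappa_M$ as $\alpha\to\infty$. This completes the proof of Theorem 3.

## VI. Proofs of Lemmas

### Proof of Lemma 1

Let $Z$ record $T$ and, for each fragment, the round in which it is placed, if any. Then
$$
H(Z)\le nH_2(p)+E[K]\log(M+1)=o(n).
$$
Let $\mathbf X_r$ list the strings placed in round $r$, in their true order. The variables $(Z,\mathbf X_1,\dots,\mathbf X_{r-1})$ determine $\mathcal H_{r-1}$ and the intervals $F$ placed in round $r$.

For each such $F$, take the equal mixture of $P_{X_F|\mathcal H_{r-1}}$ and the uniform law. The product of these mixtures is a probability distribution on the possible values of $\mathbf X_r$. Since entropy is at most cross-entropy,
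$$
H(\mathbf X_r\mid Z,\mathbf X_1,\dots,\mathbf X_{r-1})\le E\sum_{F\text{ placed in round }r}\big(y(F)+1\big).
$$
Summing gives $H(\mathcal H_M)\le E\sum_Fy(F)+o(n)$. Fano's inequality gives $nR\le H(\mathcal H_M)+o(n)$. ∎

### Proof of Lemma 2

Fix a round $r$ and a length $\ell$, and condition on $\mathcal H_{r-1}$. The sets
$$
\Omega_i=\{x\in\{0,1\}^\ell:\phi_r(x,\mathcal H_{r-1})=i\}
$$
are disjoint. Suppose a bad fragment of length $\ell$ is correctly placed at $i$ in round $r$. Then the length-$\ell$ substring of $X$ starting at $i$ lies in $\Omega_i$ and has conditional probability less than $2^{L-\eta-\ell}$. The expected number of such fragments is thus at most
$$
\sum_i|\Omega_i|\,2^{L-\eta-\ell}\le n2^{-\eta}.
$$
Summing over $r\le M$ and $\ell\le L^2$ gives $o(n/L)$. Misplaced fragments and fragments longer than $L^2$ also number $o(n/L)$ in expectation. So the expected number of bad fragments is $o(n/L)$.

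We have $E\sum_F|F|^2=\sum_{i,j}(1-p)^{|i-j|}=O(nL)$. The Cauchy–Schwarz inequality now gives the first claim.

There are $\Theta(n/L)$ windows, and each fragment lies in $O(1)$ of them. Hence (a) fails with probability $o(1)$. Each instance of (b) fails with probability at most $2^{|I|}2^{-|I|-\eta}=2^{-\eta}$. For (c), the ratio
$$
\frac{P(X_I\mid X_J,\mathcal H_{r-1})}{P(X_I\mid X_{J'},\mathcal H_{r'-1})}
$$
has conditional mean at most 1 given $(X_{J'},\mathcal H_{r'-1})$, because that pair determines $(X_J,\mathcal H_{r-1})$. By Markov's inequality, each instance of (c) fails with probability at most $2^{-\eta}$. There are $O(L^6)$ instances in a window, and $L^62^{-\eta}\to0$. ∎

### Proof of Lemma 3

In this proof $f$, $g$ and $\lambda$ are taken at the parameter $ka$. We first note that
$$
g(x)+\int_z^xf\le\lambda\,(1+x-z)\qquad\text{for }0\le z\le x. \tag{7}
$$
The left side is convex in $z$, so it suffices to check the endpoints. At $z=0$ the inequality is (2). At $z=x$ it follows from $g\le1/e\le\lambda$, where the second inequality comes from taking $d=1/(ka)$ in (2).

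*Step 1: shortest qualifying intervals.* Extend $h$ to all integers $s\le t$ by moving each argument to the nearest point of $[0,N]$. The profile properties are preserved. They imply that extending an interval by one step, at either end, increases $h$ by an amount in $[0,1]$. The same is then true of $\rho(s,t)=t-s-h(s,t)$. Define
$$
\sigma_t=\max\{s:\rho(s,t)\ge k\},\qquad q_t=t-\sigma_t-k,\qquad h_t=h(\sigma_t,t),
$$
$$
\tau_t=h(\sigma_{t-1},t)-h(\sigma_{t-1},t-1)\in[0,1].
$$
The sequence $\sigma_t$ is nondecreasing, and $q_t-1<h_t\le q_t$. Also, $q_t=0$ unless $0<t<N+k$, and $\tau_t=0$ unless $1\le t\le N$. We have
$$
h_t\le h_{t-1}+\tau_t,\qquad\sum_{\sigma_t<j\le t}\tau_j\le h_t. \tag{8}
$$
The first inequality is monotonicity. For the second, $\sigma_{j-1}\le\sigma_t\le j-1$ implies $\tau_j\le h(\sigma_t,j)-h(\sigma_t,j-1)$, and these differences telescope.

*Step 2: reduction to a single sum.* Let $t_s$ be the least $t$ with $\sigma_t\ge s$. Then $\rho(s,t)\ge k$ exactly when $t\ge t_s$. For $j>t_s$ we have $s\le\sigma_{j-1}$, so for $t\ge t_s$,
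$$
h(s,t)\le(t_s-s-k)+\sum_{t_s<j\le t}\tau_j .
$$
Write $\tilde g(q)=g(q/k)=aq\theta^q$ and $\tilde f(q)=f(q/k)=\theta^q+\tilde g(q)$. Multiply the last display by $(1-\theta)^2\theta^{t-s}$ and sum over all integers $s$ and all $t\ge t_s$. Using $1-\theta\le a$, we get
$$
\theta^{-k}\operatorname{val}(h)\le\sum_s\tilde g(t_s-s-k)+\sum_j\tau_j\theta^{q_{j-1}+1}.
$$

The $s$ with $t_s=t$ form the interval $(\sigma_{t-1},\sigma_t]$. For these $s$, the number $t-s-k$ runs over $q_t,\dots,q_{t-1}$, a range that is empty when $q_t=q_{t-1}+1$. In either case their contribution is $G(q_{t-1})-G(q_t)+\tilde g(q_t)$, where $G(q)=\sum_{i=0}^q\tilde g(i)$. The first sum therefore telescopes to $\sum_t\tilde g(q_t)$, and
$$
\theta^{-k}\operatorname{val}(h)\le\sum_{t=1}^{N+k}\big[(1-\tau_t)\tilde g(q_{t-1})+\tau_t\tilde f(q_{t-1})\big].
$$
Both $\tilde f$ and $\tilde g$ are $a$-Lipschitz on $[0,\infty)$, and $\tilde f$ decreases. Since $|q_{t-1}-h_{t-1}|\le1$ and $h_t\le q_{t-1}+1$,
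$$
\theta^{-k}\operatorname{val}(h)\le\Sigma+a(N+k),\qquad \Sigma=\sum_{t=1}^{N+k}\big[(1-\tau_t)\tilde g(h_{t-1})+\tau_t\tilde f(h_t)\big]. \tag{9}
$$

*Step 3: a change of clock.* We now measure time by accumulated redundancy. Define $U_t$ for all integers $t$ by $U_0=0$ and $U_t-U_{t-1}=1-\tau_t$. For $v\in(0,U_{N+k}]$, let $t=t(v)$ be the index with $U_{t-1}<v\le U_t$, and set
$$
J_v=\{j:v-k\le U_j<v\},\qquad d_v=\sum_{j\in J_v}\tau_j .
$$
The set $J_v$ is a run of consecutive integers ending at $t-1$. By (8), $U_{t-1}-U_{\sigma_{t-1}}\ge\rho(\sigma_{t-1},t-1)\ge k$. Hence $J_v\subseteq(\sigma_{t-1},t-1]$, and (8) gives $d_v\le h_{t-1}$.

Again by (8), each $j\in J_v$ has $h_j\ge h_{t-1}-\sum_{j<i<t}\tau_i$. Since $\tilde f$ decreases,
$$
\sum_{j\in J_v}\tau_j\tilde f(h_j)\le\int_{h_{t-1}-d_v}^{h_{t-1}}\tilde f .
$$

Each $j\in[1,N]$ belongs to $J_v$ exactly for $v\in(U_j,U_j+k]$, and this interval lies in $(0,U_{N+k}]$. Applying (7) with $x=h_{t-1}/k$ and $z=x-d_v/k$, we obtain
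$$
\begin{aligned}
\Sigma&=\int_0^{U_{N+k}}\Big[\tilde g(h_{t(v)-1})+\frac1k\sum_{j\in J_v}\tau_j\tilde f(h_j)\Big]dv\\
&\le\lambda\int_0^{U_{N+k}}\Big(1+\frac{d_v}k\Big)dv=\lambda\Big(U_{N+k}+\sum_j\tau_j\Big)=\lambda\,(N+k).
\end{aligned}
$$
Substituting in (9) proves the lemma. ∎

### Proof of Lemma 4

Fix a node $P$ of level $j$ and resample the bonds inside its core. Suppose that the root is regular in both runs and that $P$ is alive in the first. We claim that:

- $\mathcal H_j=\mathcal H'_j$, and $P$ is alive in the second run;
- neither run places a fragment contained in $P$ during rounds $1,\dots,j$.

The fences of $P$ and its ancestors are unchanged, so every fragment not common to the two runs lies in $P$. Suppose that $\mathcal H_{r-1}=\mathcal H'_{r-1}$ for some $1\le r\le j$. The node of level $r$ containing $P$ then has $\rho_r\le L/2$ in both runs. By (4), every fragment in $P$ has $\rho_r\le L/2+5\eta<L-\eta$. By (a), none is placed in round $r$. Locality gives $\mathcal H_r=\mathcal H'_r$, and the claim follows by induction.

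There are boundedly many nodes, so irregular roots change all expected counts below by $o(1)$.

A node of level $r$ is fenced with limiting probability $(1-e^{-\ell_r})^2\ge\ell_r^2/3$. This gives the bound on $A_0$. For a node $Q$ of level $r\ge1$, resample the core of its parent. If $Q$ is open in the first run and fenced in the second, the claim makes it alive in the second. These two events are independent. The expected number of open nodes is $k_rA_{r-1}-D_r$, which gives the bound on $A_r$.

Call $|F|-y(F)\ge0$ the *waste* of $F$. By (5), the fragments contained in the root have expected total waste at most $(3B+o(1))L$.

Let $P$ have level $r-1$, and resample its core. Suppose that in the first run $P$ is alive and exactly $m$ of its children have $\rho_r>L/2$. Independently of this, with probability at least $1/e-o(1)$, the second run has no tear inside the core. The core then lies in one fragment $F\subseteq P$. By the claim, $F$ is not placed before round $r$, and $\rho'_r=\rho_r$. There are two cases.

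- If $F$ is placed in a round $r'\ge r$, its waste is at least $\rho'_{r'}(F)\ge mL/2-o(L)$, by (4).
- If $F$ is never placed, its waste is $|F|\ge mL/2$, since each of the $m$ children has length at least its $\rho_r$.

Summing over the disjoint nodes $P$ gives $D_rL/(2e)\le(3B+o(1))L$. Since $6e<17$, the bound on $D_r$ follows.

Finally, the core of an alive node of level $M$ is covered by fragments contained in that node, and these are never placed. Thus $A_M\lfloor\ell_M/p\rfloor\le(3B+o(1))L$, which is the last inequality. ∎

### Proof of Lemma 5

Divide the window into 31 cells of length $u$, and resample bonds $u,\dots,30u$. Let $\mathcal G$ be the event that $T$ has a tear inside every cell. Then $\Pr(\mathcal G)\to\zeta^{31}$.

For $I\in\mathcal T$, let $\mathcal G_I$ be the event that $I$ is a fragment of $T'$ and that $T'$ has a tear inside every cell of $(u,30u]$ disjoint from $I$. There are at most 19 such cells. The event depends only on the resampled bonds, and
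$$
\Pr(\mathcal G_I)\ge(\zeta^{19}-o(1))\,p^2(1-p)^{|I|}.
$$

Suppose that $\mathcal G$ and $\mathcal G_I$ occur and that the window is regular in both runs. Apart from $I$, every fragment not common to the two runs lies in the window and contains no complete cell. Its length is less than $2u<L-\eta$, so by (a) it is never placed.

By locality, the histories agree until $I$ is placed in the second run. If this happens in round $r$, then $\imath'_r=\imath_r$, and (a) gives $\rho_r(I)\ge L-\eta$. Whether or not $I$ is placed, it follows that $y'(I)\le\hat y(I)$.

Fragments are disjoint, so $\sum_I\mathbf 1_{\mathcal G_I}\Delta(I)\le31u$ always. Irregularity in the second run therefore costs only $o(L)$ in expectation. The expectation in the lemma, evaluated in the second run, is at least
$$
E\Big[\mathbf 1\{\mathcal G,\text{ regular in the first run}\}\sum_{I\in\mathcal T}\Pr(\mathcal G_I)\Delta(I)\Big]-o(L)\ \ge\ \zeta^{50}\,\Gamma-o(L).\qquad∎
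$$

### Proof of Lemma 6

*(i)* Put $\gamma=u/(4M)$, and call a test interval *long* if its length is at least $11u$. For large $n$, a long interval has $\Delta(I)\ge\gamma$ unless
$$
L-\eta\le\rho_r(I)<L+\gamma \tag{10}
$$
for some $r$.

If no long interval ever has $\rho_r\ge L-\eta$, we are done. Otherwise, let $r_0$ be the first round in which one does, and let $(s_0,t_0]$ be such an interval. Then $\imath_{r_0}(s_0,t_0)\le3u+\eta$. At least $16u$ positions of $(u,30u]$ lie outside this interval. By left–right symmetry we may assume that $t_0\le22u$, and so $s_0\le11u$.

Let $\psi(s)=\rho_{r_0}(s,t_0)$. The function $s\mapsto\imath_{r_0}(s,t_0)$ is nonincreasing, so $\psi(s)-\psi(s+1)\le1$. Its total decrease on $[s_0,t_0]$ is at most $3u+\eta$. Hence one of the six choices $s_1\in\{s_0+u,\dots,s_0+6u\}$, taken in steps of $u$, satisfies
$$
\psi(s_1)-\psi(s_1+u)\ge u/2-\eta. \tag{11}
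$$

Fix $t\in[s_1+12u,s_1+13u]$. Then $t_0\le t\le30u$, and $(s,t]$ is a long test interval for every $s\in[s_1,s_1+u]$. For $s<s'$ in this range and $r\ge r_0$, apply (c) with $I=(s,s']$, $J=(s',t_0]$ and $J'=(s',t]$. This gives
$$
\psi(s)-\psi(s')\le\rho_r(s,t)-\rho_r(s',t)+\eta. \tag{12}
$$

Let $Q_r$ be the smallest integer interval containing all $s\in[s_1,s_1+u)$ for which $(s,t]$ satisfies (10) in round $r$. It is empty for $r<r_0$. By (12), $\psi$ drops by at most $\gamma+2\eta$ between the endpoints of $Q_r$. By two applications of (4), it drops by at most $\gamma+12\eta$ between any two points of $Q_r$.

The union of the $Q_r$ splits into at most $M$ disjoint intervals, each contained in one $Q_r$. Let $m$ be the number of $s\in[s_1,s_1+u)$ outside this union. Adding up the drops of $\psi$ in (11) gives
$$
u/2-\eta\le M(\gamma+12\eta+1)+m .
$$
Thus $m\ge u/4-o(u)$, and each of these $s$ has $\Delta((s,t])\ge\gamma$. Summing over $t$ proves (i).

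*(ii)* Let $x=\lfloor\alpha^{-2/3}L\rfloor\le u$. For $s\in[u,2u)$, define
$$
z_r(s)=\imath_r(s,s+10u),\qquad \delta_r(s)=\big[\imath_r(s,s+10u+x)-z_r(s)\big]\,\mathbf 1\{z_r(s)\le x+\eta\}.
$$
We first show that
$$
\sum_s\delta_r(s)\le2x^2+o(L^2). \tag{13}
$$
Let $s^*$ be the last $s$ with $z_r(s)\le x+\eta$. If there is none, the sum is zero. The terms with $s^*-x<s\le s^*$ are each at most $x+2\eta$, by (b) and (c). For $s\le s^*-x$, property (c) gives
$$
\delta_r(s)\le\chi(s+10u+x)-\chi(s+10u)+\eta,\qquad\text{where }\chi(t)=\imath_r(s^*,t).
$$
On $[s^*,s^*+10u]$ the function $\chi$ is nondecreasing and at most $x+\eta$. Each of its increments is counted for at most $x$ values of $s$. These terms therefore sum to at most $x(x+\eta)+u\eta$, which proves (13).

Now let $I=(s,s+10u+j]$ with $0\le j\le x$. If $\rho_r(I)\ge L-\eta$, then $z_r(s)\le\imath_r(I)\le j+\eta$, and hence $\imath_r(I)\le z_r(s)+\delta_r(s)$. Writing $\bar z_r=(z_r(s)-\eta)^+$, we obtain
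$$
\Delta(I)\ge j-\max\{\bar z_r:\bar z_r\le j\}-\sum_r\delta_r(s)-\eta-10. \tag{14}
$$
Sort the $\bar z_r$ in decreasing order and set $\bar z_{M+1}=0$. By (3),
$$
\sum_{j\ge0}p^2(1-p)^j\max\{\bar z_r:\bar z_r\le j\}\le\sum_{r=1}^M(p\bar z_r-p\bar z_{r+1})e^{-p\bar z_r}\le\kappa_M .
$$
We also have
$$
\sum_{j=0}^xp^2(1-p)^jj\to1-(1+\alpha^{1/3})e^{-\alpha^{1/3}},\qquad\sum_{j\ge0}p^2(1-p)^j=p,\qquad \frac{px^2}u\to10\alpha^{-1/3}.
$$
Multiply (14) by $p^2(1-p)^{10u+j}$ and sum over $j$ and $s$. Together with (13) and $(1-p)^{10u}\to e^{-\alpha}$, these estimates give (ii). ∎

### Proof of Lemma 7

Write known uniform random bits on $S_1$. On $S_{r+1}\setminus S_r$, write a word from an independent uniform random codebook of size $2^{nR_r}$, where $R_r<\nu_r$. If $\nu_r=0$, use a single known word. Over this ensemble, $X$ is uniform on $\{0,1\}^n$.

At the start of round $r$ the decoder holds an estimate of $X_{S_r}$. It places a string at the first start, if there is one, at which the string covers at least $w$ positions of $S_r$ and agrees with the estimate on all of them. It then fills in $S_{r+1}\setminus S_r$ from the placed strings, resolving overlaps by a fixed rule. Finally, it looks for a unique word of the $r$th codebook that disagrees with at most $\epsilon n$ filled positions.

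First suppose that the decoder is given the true $X_{S_r}$ in each round. Condition on $T$. As in [5, Lemma 6.3], passing the test at a false start requires at least $w$ equations $X_j=X_{j+c}$ with a common $c\ne0$. These equations form a forest, so they hold with probability at most $2^{-w}$. Each fragment is thus misplaced with probability at most $Mn2^{-w}\le M2^{-\eta}$. The misplaced fragments have expected number $o(n/L)$ and expected total length $o(n)$.

With probability $1-o(1)$, the fragment of a given position is determined by the bonds within distance $L^2$. Hence $\operatorname{Var}Z_r=o(n^2)$. Every fragment that contributes to $Z_r$ is placed by round $r$, because its true start passes the test. So with probability $1-o(1)$, at least $(\nu_r-\epsilon)n$ positions are filled and at most $\epsilon n$ are filled wrongly.

In that case the transmitted word passes. Any other word is independent of $(X,T)$ and passes with probability at most $2^{-n(\nu_r-\epsilon-H_2(\epsilon))}$. For small $\epsilon$, the union bound shows that all $M$ words are decoded correctly with probability $1-o(1)$.

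The actual decoder agrees with the aided one until the first decoding error. Since $E[K^2]=O(n^2/L^2)$, the error event adds $o(n/L)$ to the expected number of misplacements. Thus the ensemble average of
$$
\Pr(\hat W\ne W)+\frac Ln\,E[\text{number of misplaced fragments}]
$$
tends to zero. Choosing for each $n$ a code no worse than this average proves the lemma. ∎
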